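# The Limits of Error Allocation in the Reach and Bound Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reach and Bound algorithm of Bailey, Smith, and Alden prunes a dynamic programming network with a tolerance chosen at each iteration, and reports the sum of the pruning errors as its error bound. Its authors leave open how much can be gained by allocating the tolerances well. We determine the worst-case answer, up to an absolute constant factor in the reported bound, for single location capacity expansion with fixed costs within a factor of two of one another. With $k+1$ facility types and at most $L$ installations, a simple allocation with parameter $R$ expands at most $L\binom{R+k}{k}$ nodes and reports a relative error of at most $2/R$. When $L$ exceeds a constant multiple of $R$, there is a nearly undiscounted instance on which every allocation with at most that many expansions reports $\Omega(1/R)$, even if it is chosen with full knowledge of the network. No allocation therefore turns the reported bound into a fully polynomial approximation guarantee.

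**Keywords:** Dynamic Programming, Pruning, Error Allocation, Lower Bounds, Capacity Expansion

## 1 Introduction

We ask how far the error bound of Reach and Bound [3] can be improved by a careful allocation of its pruning tolerances. Bailey, Smith, and Alden raise this possibility in their Section 3.1.2 and again in their conclusions. We answer the question for their application, single location capacity expansion. Suppose that there are $k+1$ facility types whose fixed costs differ by at most a factor of two, and that no plan has more than $L$ installations. For $\delta$ below an absolute constant and $L\ge1/\delta$, we show that in the worst case the best allocation needs
$$L\binom{k+\Theta(1/\delta)}{k}$$
node expansions to report a relative error of at most $\delta$. The implied constants are independent of $k$, $L$, and $\delta$. The upper bound comes from a rule that prunes exactly for a block of installations and then discards all open nodes but one. The lower bound, our main result, shows that in the worst case no other rule improves on this by more than a constant factor in the reported error.

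Section 2 defines the problem and separates reported error from actual error. Section 3 proves the combinatorial estimate behind the lower bound, and Section 4 applies it to capacity expansion.

## 2 Error Allocation

Consider a finite acyclic network with nonnegative arc costs $c_{ij}$. Its nodes are numbered in topological order from the origin $0$ to the destination $T$, and every node has a path to $T$. The *depth* of the network is the largest number of arcs on a path. We write $g(j)$ for the optimal cost-to-go from $j$ and $f^*=g(0)$ for the optimal cost. As in [3], we assume

**(A1)** $g(j)\le g(i)$ whenever $i<j$.

Reach and Bound starts from $s_0=0$ with label $v_0=0$. In iteration $i$ it *expands* $s_i$. That is, it generates each successor $j$ and sets $v_j\leftarrow\min\{v_j,v_{s_i}+c_{s_ij}\}$, where new labels start at infinity. The generated nodes greater than $s_i$ are *open*, and $\mu_{i+1}$ denotes their least label. Given a tolerance $\varepsilon_{i+1}\ge0$, the algorithm selects as $s_{i+1}$ the largest open node whose label is at most $\mu_{i+1}+\varepsilon_{i+1}$. It stops when it selects $T$.

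An *allocation* is any way of choosing the tolerances. We measure a run by three quantities:

- $K$, the number of expansions, so that $s_K=T$;
- $V=v_T$, the cost of the returned path;
- $B=\sum_{i=1}^K(v_{s_i}-\mu_i)$, the *reported bound*.

The guarantee in [3] is $V-f^*\le B\le\sum_i\varepsilon_i$. A lower bound on $B$ thus covers both the a priori bound and the updated bound of that paper.

Exact pruning of this kind goes back to Gilmore and Gomory [6] and Denardo and Fox [5], and Smith [13] used it for capacity expansion. Bean, Birge, and Smith [4] gave error bounds for the related device of aggregation. Ibarra and Kim [11] obtained fully polynomial approximation schemes by reducing the state space, and Woeginger [15] and Halman et al. [7] developed general frameworks for such schemes. Their analyses charge an error once per stage, whereas $B$ charges one per expansion. Alekhnovich et al. [1] and Jukna and Seiwert [12] proved unconditional lower bounds in other models of approximate dynamic programming. We know of no earlier lower bound on the allocation of pruning errors.

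Our proof uses the expansion of random translations. Alon and Roichman [2] showed that logarithmically many random generators make a Cayley graph an expander, and we use the standard Abelian form of that argument when $k$ is large. For fewer generators, Hermon and Olesker-Taylor [8] conjectured that the isoperimetric constant of a random Cayley graph of $G$ is at least of order $|G|^{-1/k}$. They obtained this order up to a factor that grows with $k$. To keep our constants independent of $k$, we use heavy-tailed random words drawn from the discrete stable law of Steutel and van Harn [14].

### 2.1 Reported and Actual Error

With positive tolerances, the experiment in [3] reports bounds between about 9% and 21%, while the actual errors stay below 0.12%. Two elementary facts put this gap in context. First, under (A1) alone the reported bound can be exact for any deterministic online allocation.

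**Proposition 1** *Fix $M\ge1$ and a deterministic allocation that sees only the generated part of the network. There is a network satisfying (A1), with $2M+2$ nodes and depth three, on which $V-f^*=B$ and $V/f^*=(M+1)/K$.*

**Proof.** Take nodes $0<x_1<y_1<\dots<x_M<y_M<T$. The origin has an arc of cost $j$ to each $x_j$ and an arc of cost $M+1$ to $T$. Run the algorithm, answering each expansion of $x_j$ with a single arc of cost $1$ to $y_j$. Then $y_j$ has the same label as the next open node, so it is never selected.

Let $E$ be the set of $j$ for which $x_j$ is expanded. Complete the network with an arc $(x_j,y_j)$ of cost zero for each $j\notin E$, and an arc $(y_j,T)$ of cost $\#\{i\in E:i>j\}$ for every $j$. The run is unchanged. We have
$$g(x_j)=\#\{i\in E:i\ge j\},\qquad g(y_j)=\#\{i\in E:i>j\},\qquad f^*=1+\#E=K,$$
so (A1) holds. Finally, $V=M+1$ and $B=M-\#E$. □

Second, when arc costs are bounded away from zero, the usual trimming argument gives a guarantee that does not involve $B$.

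**Proposition 2** *Suppose that (A1) holds and every arc costs at least $c>0$. For $0<\delta\le1$, the allocation $\varepsilon_i=\delta c$ gives $V\le(1+\delta)f^*$ and $K\le V/(\delta c)$.*

**Proof.** Put $\Phi(j)=v_j+(1+\delta)g(j)$. We claim that at each selection some open node $j$ has $\Phi(j)\le(1+\delta)f^*-\delta c$. Expanding any node $s$ with $\Phi(s)\le(1+\delta)f^*$ produces such a node, namely an optimal successor of $s$. This applies to the origin. If the selected node $s$ is less than $j$, then $j$ stays open. Otherwise $v_s\le v_j+\delta c$ and $g(s)\le g(j)$, so $\Phi(s)\le(1+\delta)f^*$. The claim follows, and the last selection gives $V\le(1+\delta)f^*$.

Open nodes beyond $s_i$ have labels above $\mu_i+\delta c$ when $s_i$ is selected, and labels assigned from $s_i$ are at least $\mu_i+c$. Hence $\mu_{i+1}\ge\mu_i+\delta c$. Since $\mu_1\ge c$, we get $V\ge\mu_K\ge K\delta c$. □

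The rest of the paper concerns the reported bound.

## 3 Growth of the Expanded Set

In the example of Section 4, after scaling, nodes are real numbers, arcs are translations, and the label of a node is essentially its position. A run then determines a set $S$ of expanded nodes and a set $U$ of intervals passed over in pruning. We show that if $U$ has small measure, then $S$ must be large.

Throughout, $k,R,L$ are positive integers and
$$W=W(k,R)=\binom{R+k}{k}.$$
We write $\#S$ for cardinality, $|U|$ for Lebesgue measure, and $\|u\|$ for the distance from $u$ to the nearest integer. We put $\chi(u)=\exp(2\pi\mathrm{i}u)$.

Let $\alpha_0=0$ and $\alpha_1,\dots,\alpha_k\in[0,1)$. A *pruning pattern of length $L$* consists of a finite set $S\subset[0,L)$ containing $0$ and a finite union of intervals $U\subseteq[0,L)$, subject to the following condition.

**(P)** If $s\in S$, $x\in[0,L)\setminus U$, and $s+1+\alpha_l\le x$ with $0\le l\le k$, then $S$ meets $[s+1+\alpha_l,\,x]$.

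### 3.1 Growth from Stage to Stage

Fix a pruning pattern, and define the *age* of $x\in[0,L)$ by
$$a(x)=x-\max\{s\in S:s\le x\}.$$
Fix also a base point $o\in S$ and an integer $J$ with $o+2J+1\le L$. For $0\le j\le J$, *stage $j$* is the interval $[o+2j,o+2j+1)$. We identify each stage with the circle $[0,1)$, with arithmetic modulo one, and set
$$a_j(\theta)=a(o+2j+\theta).$$
For $j\ge1$, let $U_j$ be the set of $\theta\in[0,1)$ for which $o+2j-1+\theta$ or $o+2j+\theta$ lies in $U$. Then
$$\sum_{j=1}^J|U_j|\le\big|U\cap[o,o+2J+1)\big|.\tag{1}$$

**Lemma 1** *Every $x\in[0,L)\setminus U$ has $a(x)<1$. Moreover, for $1\le j\le J$, $\theta\notin U_j$, and $0\le l\le k$,*
$$a_j(\theta)\le a_{j-1}(\theta-\alpha_l).\tag{2}$$

**Proof.** Let $x\notin U$. If $a(x)\ge1$, then (P) with $s=x-a(x)$ and $l=0$ contradicts the definition of $a(x)$.

If $x'=x-1-\alpha_l\ge0$, then (P) with $s=x'-a(x')$ gives a point of $S$ in $[x-a(x'),x]$. Hence
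$$a(x)\le a(x-1-\alpha_l).$$
When $\theta<\alpha_l$, one application at $x=o+2j+\theta$ gives (2). When $\theta\ge\alpha_l$, apply the inequality at this point with index $0$, and then at $o+2j-1+\theta$ with index $l$. □

A stage is *$n$-spread* if it contains $n$ disjoint intervals $[s,s+1/(8n))$ with $s\in S$. Stage $0$ is $1$-spread because $o\in S$.

For integers $h,n\ge1$ and $b\ge2$, an *$(h,b,n)$-mixer* is a random word $(l_1,\dots,l_h)\in\{0,\dots,k\}^h$ whose sum $Z=\alpha_{l_1}+\dots+\alpha_{l_h}$ satisfies
$$|\mathbb E\,\chi(\xi Z)|^2\le\frac1{256b}\qquad\text{for all integers }1\le\xi\le2^{11}b^2n.$$
The next lemma shows that a mixer multiplies the spread by $b$ in $h$ stages.

**Lemma 2** *Suppose that an $(h,b,n)$-mixer exists, with $h=1$ or $b=2$. If stage $j$ is $n$-spread, $j+h\le J$, and $\sum_{i=1}^h|U_{j+i}|\le1/128$, then stage $j+h$ is $bn$-spread.*

**Proof.** Put $t=1/(8bn)$, $\gamma=nt=1/(8b)$, and $Q=2^{11}b^2n$. Shorten the $n$ intervals of stage $j$ to length $t$, keeping their left endpoints. Let $f$ be the indicator function of their union on the circle. Then $\int f=\gamma$, and $a_j\le t$ wherever $f=1$.

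We first bound the high Fourier coefficients of $f$. For $y\ge0$, Parseval's identity gives
$$\sum_{\xi\in\mathbb Z}2(1-\cos2\pi\xi y)\,|\hat f(\xi)|^2=\int|f(\theta+y)-f(\theta)|^2\,d\theta\le2ny.$$
Average over $y\in[0,1/Q]$. For $|\xi|>Q$, the average of $2(1-\cos2\pi\xi y)$ is at least $2-1/\pi\ge1$. Therefore $\sum_{|\xi|>Q}|\hat f(\xi)|^2\le n/Q$.

Let $\varphi(\theta)=\mathbb E f(\theta-Z)$, so that $\hat\varphi(\xi)=\hat f(\xi)\,\mathbb E\chi(-\xi Z)$. Splitting the frequencies at $Q$ gives
$$\int(\varphi-\gamma)^2\le\frac{\gamma}{256b}+\frac nQ=\frac{\gamma^2}{16}.$$
By Chebyshev's inequality, the set where $\varphi\le\gamma/2$ has measure at most $1/4$.

Next consider the backward walk $\theta_h=\theta$, $\theta_{i-1}=\theta_i-\alpha_{l_i}$. Let $\psi(\theta)$ be the probability that $\theta_i\in U_{j+i}$ for some $1\le i\le h$. By rotation invariance, $\int\psi\le1/128$. The set where $\psi\ge\gamma/2$ has measure at most $1/4$. For $b=2$ this is Markov's inequality, since $\gamma/2=1/32$. For $h=1$ it holds because $\psi$ is the indicator function of $U_{j+1}$.

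Thus $\varphi>\psi$ on a set of measure at least $1/2$. For each $\theta$ in this set, some word has $f(\theta_0)=1$ and $\theta_i\notin U_{j+i}$ for all $1\le i\le h$. Repeated use of (2) gives $a_{j+h}(\theta)\le a_j(\theta_0)\le t$.

Finally, write stage $j+h$ as $[y,y+1)$. Scan $S\cap[y,y+1-t]$ from left to right, keeping the first point and then each point at distance at least $t$ from the last one kept. Suppose that $m$ points $s$ are kept. Their intervals $[s,s+t)$ are disjoint and lie in the stage. Every $x\in[y+t,y+1-t]$ with $a(x)\le t$ lies in one of the intervals $[s,s+2t)$. Hence $2tm\ge1/2-2t$, and $m\ge2bn-1\ge bn$. □

### 3.2 Choice of the Translations

Let $p$ be a prime, and draw $\alpha_1,\dots,\alpha_k$ independently and uniformly from $\{0,1/p,\dots,(p-1)/p\}$. For each integer $1\le\xi<p$, the numbers $\xi\alpha_l$ modulo one are again independent and uniform on this set. We write $\Pr_\alpha$ and $\mathbb E_\alpha$ for this randomness and reserve $\Pr$ and $\mathbb E$ for the random word.

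**Lemma 3** *For each integer $1\le h\le p$ there is a random word of length $h$, whose law does not depend on $\alpha$, such that for every integer $1\le\xi<p$,*
$$\Pr\nolimits_\alpha\left(|\mathbb E\,\chi(\xi Z)|>\tfrac1{25}\right)\le\left(\frac{2^{23}}h\right)^k.$$

**Proof.** Put $\sigma=\sqrt h/(200k)$ and $G(z)=\exp(-\sigma\sqrt{1-z})$ for $|z|\le1$, using the principal square root. The power series of $1-\sqrt{1-z}$ has nonnegative coefficients and $G(1)=1$, so $G$ is a probability generating function. It defines a discrete stable law of exponent $1/2$ [14].

Let $Y_1,\dots,Y_k$ be independent with this law, and let $Y$ be their sum. At $z=1-1/h$,
$$\mathbb E(1-z^Y)=1-\exp(-k\sigma/\sqrt h)\le1/200.$$
Since $1-z^Y\ge1/2$ when $Y>h$, we have $\Pr(Y>h)\le1/100$. If $Y\le h$, let the word consist of $Y_l$ copies of each letter $l\ge1$, padded with zeros. Otherwise let it consist of $h$ zeros.

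The number $1-\chi(u)$ has nonnegative real part and modulus at least $4\|u\|$. Hence $\operatorname{Re}\sqrt{1-\chi(u)}\ge\sqrt{\|u\|}$, and
$$|\mathbb E\,\chi(\xi Z)|\le\frac1{50}+\prod_{l=1}^k|G(\chi(\xi\alpha_l))|\le\frac1{50}+\exp\Big(-\sigma\sum_{l=1}^k\sqrt{\|\xi\alpha_l\|}\Big).$$
As $e^{-4}<1/50$, the right side exceeds $1/25$ only if $\sum_l\eta_l<k$, where $\eta_l=\sqrt{h\|\xi\alpha_l\|}/800$. Comparing a sum with an integral, and using $p\ge h$, we find
$$\mathbb E_\alpha e^{-\eta_l}\le\frac1p+2\int_0^\infty e^{-\sqrt{hu}/800}\,du\le\frac{1+4\cdot800^2}{h}.$$
By independence and Markov's inequality,
$$\Pr\nolimits_\alpha\Big(\sum_l\eta_l<k\Big)\le\left(\frac{e(1+4\cdot800^2)}h\right)^k\le\left(\frac{2^{23}}h\right)^k.\qquad\square$$

We now find a single choice of $\alpha$ that has mixers at every scale we need, with total length $O(R)$.

**Lemma 4** *There is an absolute constant $C_0\ge1$ with the following property. For all $k,R$ and every prime $p\ge2^{43}W^5$, there are multiples $\alpha_1,\dots,\alpha_k\in[0,1)$ of $1/p$ and positive integers $b\ge2$, $I$, and $h_0,\dots,h_{I-1}$ such that:*

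1. *an $(h_i,b,b^i)$-mixer exists for each $0\le i<I$;*
2. *either $b=2$ or every $h_i=1$;*
3. *$b^I>12W$ and $\sum_ih_i\le C_0R$.*

**Proof.** Put $z=k/R$. We use the standard bounds $(n/m)^m\le\binom nm\le(en/m)^m$.

*Case 1: $z\ge2^{40}$.* Take $b=\lceil\sqrt z\rceil$, $I=4R$, and every $h_i=1$. Then
$$b^I\ge z^{2R}>(12e(1+z))^R\ge12W.$$
Let each word be one letter, uniform on $\{1,\dots,k\}$. The largest frequency required is $Q=2^{11}b^{4R+1}$. Since $W\ge(1+z)^R\ge b^R$, we have $Q\le2^{11}W^5<p$.

Hoeffding's inequality [10] states that the average of $k$ independent mean-zero variables in $[-1,1]$ exceeds $y$ in absolute value with probability at most $2e^{-ky^2/2}$. Apply it to real and imaginary parts. For $1\le\xi\le Q$ it gives
$$\Pr\nolimits_\alpha\left(\Big|\frac1k\sum_{l=1}^k\chi(\xi\alpha_l)\Big|^2>\frac1{256b}\right)\le4\exp\Big(-\frac k{1024b}\Big).$$
Because $b\le2\sqrt z$ and $z\ge2^{40}$,
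$$\ln(4Q)\le R\big(10+5\ln(2\sqrt z)\big)<\frac{R\sqrt z}{2048}\le\frac k{1024b}.$$
A union bound over $\xi$ shows that a suitable $\alpha$ exists.

*Case 2: $z<2^{40}$.* Take $b=2$, and let $I$ be the least integer with $2^I>12W$, so that $2^I\le24W$. Use the words of Lemma 3 with lengths
$$h_i=\big\lceil2^{\,38+(I+i)/(2k)}\big\rceil.$$
Both $h_i$ and the largest required frequency $2^{13+i}$ are at most $2^{38+I}<p$. Since $25^{-2}<1/512$, the probability that word $i$ is not an $(h_i,2,2^i)$-mixer is at most
$$2^{13+i}\,(2^{23}/h_i)^k\le2^{13-15k-(I-i)/2}\le\tfrac14\,2^{-(I-i)/2}.$$
The sum over $0\le i<I$ is less than one, so a suitable $\alpha$ exists. Moreover,
$$\sum_{i=0}^{I-1}h_i\le2^{39}\,2^{I/k}\sum_{j\ge1}2^{-j/(2k)}\le2^{39}\cdot\frac{24e(R+k)}k\cdot3k\le2^{47}(R+k).$$
As $k<2^{40}R$, we may take $C_0=2^{88}$. □

### 3.3 Counting the Expanded Nodes

**Proposition 3** *Let $\alpha$ be as in Lemma 4, and put $C_1=2560C_0$. If $L\ge C_1R$, then every pruning pattern of length $L$ with $|U|\le L/(C_1R)$ has $\#S>LW$.*

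**Proof.** Put $J=\sum_ih_i$ and $\Lambda=2J+3\le5C_0R$. Then $L\ge2\Lambda$ and $|U|\le L/(512\Lambda)$. Consider the windows $[q,q+\Lambda)$ for integers $0\le q\le L-\Lambda$. There are more than $L/2$ of them, and each point lies in at most $\Lambda$ of them. At most $128\Lambda|U|\le L/4$ windows meet $U$ in measure greater than $1/128$. Call the others *good*.

In a good window, choose $x\in[q+1,q+2)\setminus U$. By Lemma 1, the point $o=x-a(x)\in S$ lies in $(q,q+2)$. With this base point, $[o,o+2J+1)$ is contained in the window. By (1), Lemma 2 applies to the $I$ mixers in turn, so stage $J$ is $b^I$-spread. Hence $[q+2J,q+2J+3)$ contains more than $12W$ points of $S$.

There are at least $L/4$ good windows, and each point of $S$ is counted for at most three of them. Therefore $\#S>(L/4)(12W)/3=LW$. □

## 4 Application to Capacity Expansion

We use the model of [3, 13], naming each node by its installed capacity instead of the time at which that capacity is exhausted. Facility $l\in\{0,\dots,k\}$ has integer capacity $X_l>0$ and fixed cost $F_l>0$. The capacity required at the horizon is $T$, and all nodes at or beyond $T$ are merged into the destination. From a node $x<T$, facility $l$ gives an arc to $\min\{x+X_l,T\}$ of cost $F_lw(x)$, where the discount factor $w$ is positive and nonincreasing. For demand $D_0(e^{dt}-1)$ and interest rate $r$,
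$$w(x)=(1+x/D_0)^{-r/d}.\tag{3}$$
Assumption (A1) holds because a plan from one node can be followed from any later node at no greater cost.

### 4.1 Block Allocation

The following rule solves the problem exactly on blocks and pays only at their boundaries. That principle is familiar from approximation schemes such as that of Hochbaum and Maass [9].

**Block Allocation with Parameter $R$**

1. Start the first block at $z=s_0$.
2. After expanding $s_i$, let $\rho(s_i)$ be the number of arcs from $z$ to $s_i$ on the path that defines its label.
3. If $\rho(s_i)<R$, set $\varepsilon_{i+1}=0$.
4. If $\rho(s_i)=R$, set $\varepsilon_{i+1}=F_{\max}w(s_i)$ and start a new block at $z=s_{i+1}$.

**Proposition 4** *On a capacity expansion network with at most $k+1$ facility types and depth at most $L$, Block Allocation gives*
$$K\le LW(k,R)\qquad\text{and}\qquad B\le\frac{F_{\max}}{F_{\min}}\cdot\frac VR.$$

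**Proof.** Suppose that no generated node lies beyond $z$ when its block starts, as is true of the first block. All later labels then come from paths through $z$, so $\rho$ is well defined. Every node expanded in the block has $\rho\le R$, because the block ends as soon as $R$ is attained.

Let $s$ be the node that ends the block. It was selected with tolerance zero, so after its expansion every open label is at least $v_s$. The largest open node is $z'=\min\{s+X_{\max},T\}$, and its label is at most $v_s+F_{\max}w(s)$. Thus $z'$ is selected, and our supposition holds for the next block.

This selection is the block's only contribution to $B$. Since $v_{z'}\ge v_s\ge v_z+RF_{\min}w(s)$, the contribution is at most
$$F_{\max}w(s)\le\frac{F_{\max}}{F_{\min}}\cdot\frac{v_{z'}-v_z}R.$$
Summing over the completed blocks gives the bound on $B$.

Number the blocks from zero, and give a node expanded in block $q$ the index $q(R+1)+\rho$. Some path from the origin to the node has that many arcs, so the index lies in $\{0,\dots,L-1\}$. The index determines $q$ and $\rho$. Given these, the node is determined by a multiset of $\rho$ facilities, and there are at most $\binom{\rho+k}k\le W(k,R)$ such multisets. □

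### 4.2 Worst-Case Example

**Theorem 1** *There is an absolute constant $C$ with the following property. Fix any interest rate $r>0$ and growth rate $d>0$. For all positive integers $k$, $R$, and $L\ge CR$, there is a capacity expansion instance with discount factor (3), at most $k+1$ facility types, depth $L$, and $F_{\max}\le2F_{\min}$, on which every run of Reach and Bound with $K\le LW(k,R)$ has*
$$B>\frac V{CR}.$$

**Proof.** Take $C=4C_1$. Choose a prime $p$ between $2^{43}W^5$ and $2^{44}W^5$, and take $\alpha$ from Lemma 4. Set
$$X_l=F_l=p(1+\alpha_l),\qquad T=Lp,\qquad D_0=\lceil4(r/d)T^2\rceil.$$
The capacities are integers in $[p,2p)$ and $X_0=p$, so the depth is $L$.

By convexity, $w(x)\ge1-(r/d)x/D_0\ge1-1/(4T)$ for $x<T$. Any path from the origin installs a total capacity $y<T+2p\le2T$, so its cost lies in $[y-1/2,y]$. In particular, $V\le2T$. Since nodes are integers, any two open nodes $t<s$ satisfy
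$$v_s-v_t\ge s-t-\tfrac12\ge\tfrac12(s-t).\tag{4}$$

Consider any run. Let $t_i$ be the smallest open node when $s_i$ is selected, and define
$$S=\{s_0/p,\dots,s_{K-1}/p\},\qquad U=\bigcup_{i=1}^K[t_i/p,\,s_i/p).$$
Since $\mu_i\le v_{t_i}$, inequality (4) gives $B\ge p|U|/2$.

To verify (P), let $s\in S$ and $y=s+1+\alpha_l\le x<L$, with $x\notin U$. Choose $i$ with $s_{i-1}<py\le s_i$. The node $ps$ is one of $s_0,\dots,s_{i-1}$, so its successor $py$ is open when $s_i$ is selected. Hence $t_i\le py\le px$. Because $x\notin U$, it follows that $s_i\le px<T$. Thus $s_i/p\in S\cap[y,x]$.

If $\#S=K\le LW$, Proposition 3 now gives $|U|>L/(C_1R)$. Therefore
$$B>\frac T{2C_1R}\ge\frac V{4C_1R}.\qquad\square$$

The instance is fixed before the tolerances are chosen. The theorem therefore covers allocations that are adaptive, randomized, or computed from the entire network.

To state the resulting tradeoff, consider all instances with at most $k+1$ facility types, depth at most $L$, and $F_{\max}\le2F_{\min}$. For each, take the fewest expansions of any run with $B\le\delta V$. Let $K^*(k,L,\delta)$ be the largest of these minima.

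**Corollary 1** *If $0<\delta\le1/C$ and $L\ge1/\delta$, then*
$$L\binom{k+\lfloor1/(C\delta)\rfloor}{k}<K^*(k,L,\delta)\le L\binom{k+\lceil2/\delta\rceil}{k}.$$

**Proof.** Apply Theorem 1 with $R=\lfloor1/(C\delta)\rfloor$ and Proposition 4 with $R=\lceil2/\delta\rceil$. □

Within this range of $\delta$ and $L$, the corollary has three consequences.

- For fixed $k$, we have $K^*=\Theta(L\delta^{-k})$. Each additional facility type costs a further power of $1/\delta$.
- For $k\ge\delta^{-2}$, we have $K^*=L\,k^{\Theta(1/\delta)}$.
- For $\delta=1/(Ck)$ and $L=Ck$, more than $2^k$ expansions are necessary. With $r$ and $d$ fixed, each number in this instance has $O(k)$ bits. Hence no allocation always achieves $B\le\delta V$ in time polynomial in the input size and $1/\delta$.

The obstruction lies in the way errors are added up. In the example every arc costs at least $p/2$, so Proposition 2 guarantees an actual relative error of at most $\delta$ with $4L/\delta$ expansions. In the last case above this is $O(k^2)$, although reporting the same accuracy through $B$ takes exponentially many.

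## 5 Conclusions

For capacity expansion with fixed costs within a factor of two and sufficiently many installations, Block Allocation gives the best worst-case reported bound for its expansion budget, up to an absolute constant. Knowledge of the whole network does not change this. A fully polynomial guarantee for Reach and Bound must therefore come from a different error analysis, such as one that charges errors along a single path.

The constant in the lower bound is very large and has not been optimized, so the result describes growth rates and gives no numerical prediction for the experiment in [3]. The example also has costs proportional to capacity and almost no discounting. How much allocation can gain under strong economies of scale or heavy discounting remains open.
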